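# A Bit but Not Always a Trit: The Limits of Weak Extraction from Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodis and Yao [DY15] proved that every source of randomness supporting encryption or secret sharing admits a *weak* bit extractor. Such an extractor may abstain, is nearly unbiased on every distribution in the source, and answers with some probability $\tau$ on uniform input. Their theorem gives a single bit, with $\tau=1/2$ for encryption and $\tau=1/(2T)$ for $T$-party secret sharing. We determine how far this can be improved. For $m$-bit messages and sufficiently long $n$-bit keys, where $n\ge 100\max(m,\log T)$, we show the following.

- Some source supports perfect $T$-party sharing (private against each single party), yet every weak bit extractor with error $\delta$ has $\tau\le \frac1{2T}+O(\delta+2^{-n/100})$.
- On the same source, every weak extractor with three or more outputs has $\tau=O(\delta+2^{-n/100})$.
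- For perfect encryption, $k\ge3$ outputs and $\tau\ge(n+k)/2^m$, the best error that can be guaranteed is $\Theta(\sqrt{\tau(n+k)/2^m})$. The same holds for two outputs once $\tau$ also exceeds $1/2$ by a constant.
- Consequently, the message length required by the extraction theorem of Bosley and Dodis [BD07] is optimal up to an additive constant, for errors below an absolute constant.

Our sources are obtained by the probabilistic method and contain the uniform distribution.

**Keywords:** imperfect randomness, weak extraction, secret sharing, encryption, lower bounds

## 1 Introduction

A source of randomness is a family of distributions, and a scheme that uses it must work for all of them. If nearly uniform bits can be extracted from the source deterministically, the usual schemes apply. The converse question is what can be extracted from a source about which we know only that it supports some privacy task.

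**EXTRACTION FROM PRIVACY.** Dodis and Spencer [DS02] showed that one-bit encryption does not imply extraction. For long messages the answer changes. Bosley and Dodis [BD07] proved that perfect encryption of $m>\log n+2\log(1/\delta)$ bits with an $n$-bit key allows about $m-2\log(1/\delta)$ bits to be extracted with error $\delta$. They also gave a counterexample for $m\le\log n-\log\log n-2$. Whether secret sharing behaves in the same way remained open (see [ACOR22]) until Aggarwal [Agg26] constructed a non-extractable source that supports sharing of long secrets.

**WEAK EXTRACTION.** Dodis and Yao [DY15, Theorem 7] found a consequence of privacy that survives all these counterexamples. Hash a party's view of two different messages to one bit each, output the first bit if the two differ, and abstain otherwise. Privacy makes the two outputs equally likely. For a suitable hash function and party, the extractor answers on at least $1/2$ of the keys for encryption, $1/4$ for weak commitment, and $1/(2T)$ for $T$-party secret sharing.

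**CAN ABSTAINING GIVE MORE?** As observed in [DY15], this theorem and that of [BD07] are incomparable. One applies to every message length and to secret sharing, while the other produces many bits. A common generalization would say that sharing a long secret allows many bits to be extracted weakly.

Aggarwal's example is consistent with this hope. His first share is either a recognizable dummy, which happens with probability at most $1/2$, or an exactly uniform $m$-bit string. Thus his source allows weak extraction of $m$ bits with no error.

**OUR RESULTS IN BRIEF.** We show that no such generalization exists. Throughout, $n$ is sufficiently large and at least $100\max(m,\log T)$.

1. Perfect secret sharing does not imply weak extraction of even a trit, however long the secret.
2. None of the constants $1/2$, $1/4$ and $1/(2T)$ can be increased when the error is small.
3. For encryption, improving on [DY15] by a third output, or by a constant in the success probability, costs as much error as the method of [BD07] incurs, up to a constant factor. This holds for every success probability $\tau\ge(n+k)/2^m$, where $k$ is the number of outputs.

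### 1.1 Our Results in More Detail

Let an extractor have error $\delta$ and answer with probability $\tau$, and put $\eta=\delta+2^{-n/100}$. For secret sharing, Theorem 2 gives a source on which $\tau\le1/(2T)+O(\eta)$ if $k=2$, and $\tau=O(\eta)$ if $k\ge3$. This proves Result (1) and, for secret sharing and commitment, Result (2). The special case $\tau=1$, $T=2$ is the separation of [Agg26]. We note that the construction of [Agg26] is explicit and has $(m+2)$-bit keys, whereas ours has neither property.

For encryption, Theorem 3 gives a source on which
$$\eta=\Omega\Big(\min\Big\{\tau,\sqrt{\tau(n+k)/2^m}\Big\}\Big),$$
unless $k=2$ and $\tau\le1/2+O(\eta)$. Theorem 4 is the matching upper bound (Result (3)). For ordinary extractors, this closes the $\log\log n$ gap of [BD07] and shows that their dependence on the error is necessary (Corollary 3). We do not treat the differential privacy part of [DY15, Theorem 7].

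The proofs have three steps. First, linear programming duality places a numerical encoding of any weak extractor between two sums of functions of individual shares. Second, we choose the keys as a random sample, so that these sums behave like sums of independent variables even though the key is short. Third, we classify such sums when they nearly take three values.

The difference between bits and trits appears in the third step. A weak bit is encoded by $\{-1,0,1\}=\{0,1\}+\{-1,0\}$, and this decomposition is precisely the extractor of [DY15]. A weak trit is encoded by $\{-1,0,2\}$, which has no such decomposition. It must therefore come essentially from one share of one message, as in [BD07]. We show that this is impossible in our sharing scheme and costly in our encryption scheme.

Several ingredients come from earlier work. Using injective tuples as keys and analyzing all private distributions by duality follows [BD07]; our encryption scheme is a random sparsification of theirs. Keys that hold some shares constant are central to [Agg26]. Our classification is in the spirit of the FKN theorem [FKN02] and its extensions to independent sums [JOW15, RS15], and like [RS15] it splits the coordinates into two blocks. The dependence on $k$ parallels the entropy loss bound of [RT00].

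## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $U_n$ for the uniform distribution on $\{0,1\}^n$, and $\|y\|$ for the distance from $y$ to the nearest integer. The base of $\log$ is 2. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

Let $M=2^m\ge2$. A *scheme* assigns to every key $r\in\{0,1\}^n$ a *table* $(S_j(x,r))$, with a row for each message $x\in[M]$ and a column for each party $j\in[T]$.

**Definition 1.** A scheme is an *encryption scheme* if $T=1$ and $x\mapsto S_1(x,r)$ is injective for each $r$. It is a *$T$-secret sharing scheme* if $T\ge2$ and a single function recovers $x$ from $(S_j(x,r))_{j\in[T]}$ for all $x,r$. A key distribution $R$ is *private* if, for each $j$, the law of $S_j(x,R)$ does not depend on $x$. A source *supports* the scheme if all its distributions are private.

This is the notion of secret sharing in [DY15], with perfect privacy and long secrets. For $T=2$ it is ordinary two-out-of-two sharing.

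**Definition 2.** The *imbalance* of a random variable $A\in[k]\cup\{\bot\}$ is
$$\sum_{a\in[k]}\Big|\Pr[A=a]-\tfrac1k\Pr[A\ne\bot]\Big|.$$
A *weak $k$-extractor* is a map $\mathrm{Ext}:\{0,1\}^n\to[k]\cup\{\bot\}$. Its *error* $\delta$ on a source is the supremum of the imbalance of $\mathrm{Ext}(R)$ over $R$ in the source. Its *rate* is $\tau=\Pr[\mathrm{Ext}(U_n)\ne\bot]$.

For $k=2$ these are the two parameters of [DY15, Definition 13]. For an extractor that never abstains, $\delta$ is twice the usual statistical error.

In the lower bounds we use the parameters
$$L=2^{n/100},\qquad q=\lceil L^{60}\rceil,\qquad \mathcal C=[q],\qquad \eta=\delta+1/L.$$
We assume that $n$ exceeds a sufficiently large absolute constant $n_0$ and that $M,T\le L$. We also assume that $\eta$ is below a sufficiently small absolute constant, since otherwise Theorems 2 and 3 are trivial. Let $\mu$ be the uniform distribution on columns $c\in\mathcal C^M$.

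A real function of a table, or of a column, is *additive* if it is a sum of functions of single entries. An additive function of a column is *balanced* if it vanishes on every constant column.

**Definition 3.** A set of tables is a *simple event* if it is a Boolean combination of at most six sets $\{F\ge0\}$ with $F$ additive. A key distribution $R$ *imitates* a distribution $\pi$ on $\mathcal C^{M\times T}$ if every simple event has the same probability under $\pi$ and for the table of $R$, up to $L^{-8}$.

The table of $R$ is allowed to contain symbols outside $\mathcal C$.

**Lemma 1.** *Draw $N$ independent tables from a distribution on $\mathcal C^{M\times T}$, where $L^{93}\le N\le L^{100}$. With probability at least $1-L^{-3}$, the frequency of every simple event is within $L^{-10}$ of its probability.*

*Proof.* By [VC71], with probability at least $1-\beta$ all events in a class of VC dimension $d$ are estimated to within $O(\sqrt{(d\log N+\log(1/\beta))/N})$. If each entry is encoded by its indicator vector, the sets $\{F\ge0\}$ become halfspaces in dimension $MTq$. Hence simple events have VC dimension $O(MTq)=O(L^{62})$, and the deviation is $O(\sqrt{L^{-31}\log L})$. ∎

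The *spread* of an integer random variable is $s(A)=1-\max_a\Pr[A=a]$. The next lemma is an elementary inequality of Kolmogorov–Rogozin type.

**Lemma 2.** *Independent integer random variables satisfy $s(\sum_xA_x)\ge\frac1{11}\min\{1,\sum_xs(A_x)\}$.*

*Proof.* Adding an independent variable cannot decrease the spread. So we are done if some $s(A_x)\ge1/8$. Otherwise, pass to a subfamily whose spreads have total $s'$ between $\min\{1/8,\sum_xs(A_x)\}$ and $1/4$. With probability at least $3/4$, all its members equal their modes. With probability at least $3s'/4$, exactly one does not. Its sum therefore has spread at least $3s'/4$. ∎

## 3 The Structure of Weak Extractors

In this section we fix a scheme for which $U_n$ is private, and a weak $k$-extractor with error $\delta$ on the source of *all* private distributions. We first approximate the extractor by additive functions and then classify these functions.

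For $k=2$, put $V=\{-1,0,1\}$ and let a *test* $t$ map the two outputs to $1$ and $-1$. For $k\ge3$, put $V=\{-1,0,2\}$ and let a *test* map $\lfloor k/3\rfloor$ outputs to $2$, another $2\lfloor k/3\rfloor$ to $-1$, and the rest to $0$. In both cases set $t(\bot)=0$. Then $\sum_at(a)=0$, and each nonzero value is assigned to at least $k/5$ outputs.

**Lemma 3.** *Let $v=t\circ\mathrm{Ext}$ for a test $t$. There are functions $\Phi=\sum_jX_j$ and $\Phi'=\sum_jX'_j$, where $X_j,X'_j$ are balanced functions of column $j$, such that $\mathbb E_R|\Phi-v|\le6\eta$ for every private $R$. Moreover, whenever a private $R$ imitates $\pi$:*

- *(a) $\Pr_\pi\big[\,[\Phi'-2\eta,\Phi+2\eta]\cap V=\emptyset\,\big]\le L^{-8}$;*
- *(b) $\mathbb E_\pi\min\{1,|\Phi-\Phi'|\}\le13\eta$;*
- *(c) $\Pr_\pi[|\Phi-a|<1/2]=\Pr[v(R)=a]\pm13\eta$ for each $a\in V$.*

*Proof.* Every private $R$ has $|\mathbb E_Rv|\le2\eta$. Consider the linear program that maximizes $\mathbb E_Rv$ over distributions $R$ subject to
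$$\Pr[S_j(x,R)=\ell]=\Pr[S_j(1,R)=\ell]\qquad\text{for all } j,x,\ell.$$
It is feasible, so duality gives multipliers $\phi_{x,j}(\ell)$ such that every key satisfies
$$v(r)\le2\eta+\sum_j\sum_{x\ne1}\big(\phi_{x,j}(S_j(x,r))-\phi_{x,j}(S_j(1,r))\big).$$
Take the inner sum as $X_j$. Treating $-v$ in the same way, we obtain
$$\Phi'-2\eta\le v\le\Phi+2\eta\qquad\text{on all keys.}\tag{1}$$

For private $R$ we have $\mathbb E_R\Phi=0$, so the nonnegative function $\Phi+2\eta-v$ has mean at most $4\eta$. Thus $\mathbb E_R|\Phi-v|\le6\eta$, and likewise for $\Phi'$.

The event in (a) is simple, and by (1) no key lies in it. For (b), use $\mathbb E_R|\Phi-\Phi'|\le12\eta$ and integrate the probabilities of the simple events $\{|\Phi-\Phi'|>u\}$ over $u\in[0,1]$. For (c), note that $\Pr_R[|\Phi-v|\ge1/2]\le12\eta$. ∎

Properties (a) and (b) imply
$$\mathbb E_\pi\min\{1,\mathrm{dist}(\Phi,V)\}\le16\eta,\tag{2}$$
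and the same bound for $\Phi'$.

**Definition 4.** A *sandwich* is a pair $(X,X')$ of balanced functions on $\mathcal C^M$ that satisfies (a) and (b) under $\mu$, with $X,X'$ in place of $\Phi,\Phi'$.

For the rest of this section, probabilities refer to $\mu$ unless stated otherwise.

**Lemma 4.** *If $X$ is additive and $\mathbb E\|X\|\le16\eta$, then $X=W+Y$, where*
$$W=\sum_xw_x(c_x),\qquad Y=y_0+\sum_xy_x(c_x),$$
*each $w_x$ is integer-valued, $y_0$ is a constant, $\sum_x\mathbb Ey_x^2=O(\eta)$, and $\mathbb E|Y|=O(\eta)$.*

*Proof.* Write $X=\sum_xf_x(c_x)$ and $\mathbb Ee^{2\pi if_x}=\rho_xe^{2\pi ia_x}$ with $\rho_x\ge0$. By independence, $\prod_x\rho_x=|\mathbb Ee^{2\pi iX}|\ge1-O(\eta)$. Hence $\sum_x(1-\rho_x)=O(\eta)$.

Split $f_x-a_x=w_x+y_x$ with $w_x$ an integer and $|y_x|\le1/2$. Then
$$1-\rho_x=\mathbb E[1-\cos2\pi y_x]\ge8\,\mathbb Ey_x^2,$$
which gives the first bound. Put $y_0=\sum_xa_x$, and move an integer from $y_0$ to $w_1$ so that $|\mathbb EY|\le1/2$. We have $\mathrm{Var}\,Y=O(\eta)$ and $|\mathbb EY|\le\mathbb E\|Y\|+\sqrt{\mathrm{Var}\,Y}$. Since $\|Y\|=\|X\|$, it follows that $\mathbb EY^2=O(\eta)$. Finally, $|Y|\le\|Y\|+2Y^2$. ∎

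By (2), both members of a sandwich decompose in this way, say $X=W+Y$ and $X'=W'+Y'$. Markov's inequality gives
$$\Pr[W\notin V]=O(\eta),\qquad\Pr[W\ne W']=O(\eta).\tag{3}$$
Define the *diagonal* $Z(\ell)=\sum_xw_x(\ell)$, regarded as a random variable for uniform $\ell\in\mathcal C$. Since $X$ is balanced,
$$y_0+\sum_xy_x(\ell)=-Z(\ell).\tag{4}$$

Intuitively, the diagonal distinguishes the two known extractors. For [DY15] we have $W=h(c_1)-h(c_2)$, and $Z$ is constant. For [BD07] we have $W=g(c_1)$, and $Z$ is as spread out as $W$.

**Theorem 1.** *Every sandwich satisfies at least one of the following.*

- *(A) For some $x^*$, $\sum_{x\ne x^*}s(w_x)=O(\eta)$. Consequently, $s(W)\le s(Z)+O(\eta)$.*
- *(B) $k=2$ and $\min\{\Pr[W=1],\Pr[W=-1]\}\le1/4+O(\eta)$.*

*Proof.* Let $x^*$ maximize $s(w_x)$. Greedily split $[M]$ into two blocks whose total spreads differ by at most $s(w_{x^*})$. Each total is then at least $\frac12\sum_{x\ne x^*}s(w_x)$. Write $W=W_1+W_2$ accordingly.

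Call a column *good* if both $|X-W|$ and $|X'-W|$ are at most $1/10$ there. Choose an absolute constant $K\ge6$ such that a column is good with probability at least $1-K\eta/6$. Let
$$B_i=\{b:\Pr[W_i=b]\ge K\eta\}.$$

*Claim.* $B_1+B_2\subseteq V$.

Fix $b_1\in B_1$ and $b_2\in B_2$. Draw the two blocks $(u_1,u_2)$ of a column conditioned on $W_1=b_1$ and $W_2=b_2$. Independently, draw $(u_1',u_2')$ from $\mu$. Each of $(u_1,u_2')$, $(u_1',u_2)$ and $(u_1',u_2')$ has density at most $1/(K\eta)$ with respect to $\mu$. So all three are good with probability at least $1/2$. Every additive $G$ satisfies
$$G(u_1,u_2)=G(u_1,u_2')+G(u_1',u_2)-G(u_1',u_2').$$
Apply this to $X-W$ and $X'-W$. It follows that $X$ and $X'$ are both within $3/10$ of $b_1+b_2$ on a set of measure at least $(K\eta)^2/2>L^{-8}$. By (a), $b_1+b_2\in V$. This proves the claim.

By (3) and averaging, $W_i$ lies in a fixed translate of $V$ except with probability $O(\eta)$. The elements of that translate outside $B_i$ have total probability at most $3K\eta$. Therefore $\Pr[W_i\notin B_i]=O(\eta)$, and in particular $B_i\ne\emptyset$.

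**Case 1:** Some $B_i$ is a singleton. Then $s(W_i)=O(\eta)$, and Lemma 2 gives the first assertion of (A). By a union bound, each of $W$ and $Z$ equals $w_{x^*}$ plus a constant except with probability $O(\eta)$. This gives the second assertion.

**Case 2:** Both sets have at least two elements. As $|B_1|+|B_2|-1\le|B_1+B_2|\le3$, both have exactly two, with the same difference. So $V$ is an arithmetic progression. This forces $k=2$ and $B_i=\{b_i,b_i+1\}$ with $b_1+b_2=-1$. With $\alpha_i=\Pr[W_i=b_i]$,
$$\Pr[W=-1]\le\alpha_1\alpha_2+O(\eta),\qquad\Pr[W=1]\le(1-\alpha_1)(1-\alpha_2)+O(\eta).$$
The two main terms have product at most $1/16$, which gives (B). ∎

Let $\pi_j$ be the distribution on tables in which column $j$ is drawn from $\mu$ and every other column is constant, with independent uniform values in $\mathcal C$. For $T=1$ this is just $\mu$.

**Corollary 1.** *Suppose that a private $R$ imitates $\pi_j$, and let $\tau_R=\Pr[\mathrm{Ext}(R)\ne\bot]$. Then $(X_j,X_j')$ is a sandwich, and its integer part satisfies $\Pr[W=-1]\ge\tau_R/5-O(\eta)$. Moreover, either $\tau_R\le5s(Z)+O(\eta)$, or $k=2$ and $\tau_R\le1/2+O(\eta)$.*

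*Proof.* Under $\pi_j$ we have $\Phi=X_j$ and $\Phi'=X'_j$. By Lemmas 3(c) and 4, each nonzero $a\in V$ satisfies
$$\Pr[W=a]=\tau_R\,|t^{-1}(a)|/k\pm O(\eta).$$
In particular $s(W)\ge\tau_R/5-O(\eta)$. Now apply Theorem 1. ∎

## 4 On the Impossibility of Extracting More from Secret Sharing

**Theorem 2.** *Let $m\ge1$, $T\ge2$ and $n\ge\max\{n_0,100m,100\log T\}$. There is a source on $\{0,1\}^n$ that contains $U_n$ and supports $T$-secret sharing of $m$-bit secrets, on which every weak $k$-extractor with error $\delta$ and rate $\tau$ satisfies*

- *(a) $\tau\le\frac1{2T}+O(\delta+2^{-n/100})$ if $k=2$;*
- *(b) $\tau=O(\delta+2^{-n/100})$ if $k\ge3$.*

Almost all keys will be sampled from the distributions $\pi_j$. Two rare kinds of keys will constrain the extractor.

- **Pair tables $\pi_{jj'}$, for $j<j'$.** Columns $j$ and $j'$ are drawn from $\mu$. The other columns are constant.
- **Cross tables $\pi_j^\times$.** Let $j^+$ be the party after $j$ in cyclic order. Draw $p$ uniformly from $[0,1]$, and put each message in a set $J$ independently with probability $p$. Column $j$ has a common value on $J$ and fresh values elsewhere. Column $j^+$ has fresh values on $J$ and a common value elsewhere. The other columns are constant.

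All the values mentioned are independent and uniform in $\mathcal C$. We call the distributions $\pi_j$, $\pi_{jj'}$ and $\pi_j^\times$ *types*. There are at most $2L^2$ of them.

**Lemma 5.** *There is a $T$-secret sharing scheme for which $U_n$ is private and every type is imitated by a private distribution. The distributions $R_j$ imitating $\pi_j$ can be chosen so that every set $E$ of keys satisfies*
$$\Pr[U_n\in E]\le\frac1T\sum_j\Pr[R_j\in E]+\frac3L.$$

*Proof.* Sample $N=\lfloor(1-2/L)2^n/T\rfloor$ tables from each $\pi_j$, and $N=\lfloor L^{94}\rfloor$ tables from each other type. Say that a table *clashes* if one of its rows equals another row of the same table or a row of another sampled table.

In every type, each row is uniform on $\mathcal C^T$, and two given rows of a table coincide with probability at most $1/q$. So a table clashes with probability at most $M^2/q+2^nM^2/q^2\le2L^{-18}$. By Lemma 1, Markov's inequality and the Chernoff bound, we can fix the samples so that, for each type:

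- all simple events are estimated to within $L^{-10}$;
- at most $L^{-10}N$ tables clash;
- each symbol occurs in each position at most $\nu=\lceil(1+L^{-10})N/q\rceil$ times.

Delete the clashing tables.

We next make privacy exact. Fix a type with $N'$ remaining tables, and put $F=\nu q-N'$. Then $L^{-10}N\le F\le3L^{-10}N$. For each party $j$, form a bipartite multigraph between $[M]$ and $\mathcal C$. The multiplicity of the edge $(x,\ell)$ is $\nu$ minus the number of remaining tables with $\ell$ in position $(x,j)$. Every message has degree $F$, and every symbol has degree at most $M\nu\le F$.

By Kőnig's edge-coloring theorem, the edges split into $F$ matchings. Each matching covers $[M]$ and so defines an injective column. For each one, add a *filler* table that gives this column to party $j$. All its other entries equal a new symbol that names the table.

The remaining tables of the type, together with their $TF$ fillers, form a *block*. In a block, every position contains every $\ell\in\mathcal C$ exactly $\nu$ times, and new symbols occur only in constant columns. The uniform distribution on the block is therefore private. It is within statistical distance $O(L^{-9})$ of the original sample, so it imitates the type.

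Each block has between $N$ and $(1+3L^{-9})N$ tables. Altogether the blocks contain $2^n-P$ tables for some $P\ge2^n/L\ge M$. Add a last block indexed by $z\in\mathbb Z_P$, in which party 1 receives $x+z$ and the others receive $z$, using a new copy of $\mathbb Z_P$ as the alphabet. This block is private too. Identify the $2^n$ tables with the keys. Then $U_n$ is a mixture of private distributions.

For correctness, a row in $\mathcal C^T$ occurs only once in the whole scheme. A filler row names its table, whose rows are distinct. A row of the last block reveals $x$ by subtraction.

Finally, the block of each $\pi_j$ contains at most a $1/T$ fraction of the keys, and these $T$ blocks together contain at least a $1-3/L$ fraction. ∎

*Proof of Theorem 2.* Take all private distributions of the scheme in Lemma 5. Fix a test and apply Lemma 3. Let $\tau_j=\Pr[\mathrm{Ext}(R_j)\ne\bot]$, and let $Z_j$ be the diagonal of the sandwich $(X_j,X_j')$.

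*Claim 1.* $s(Z_j)=O(\eta)$ for every $j$.

Draw a table from $\pi_j^\times$. Obtain a second table of the same law by replacing the common value $\ell$ in column $j$ with an independent uniform $\ell'$. Using the decomposition of $X_j$, put $d_x=y_x(\ell)-y_x(\ell')$. Modulo 1, the two values of $\Phi$ differ by $\sum_{x\in J}d_x$. Hence (2) gives
$$\mathbb E\Big\|\sum_{x\in J}d_x\Big\|=O(\eta).$$
By (4), $D=\sum_xd_x$ equals the integer $Z_j(\ell')-Z_j(\ell)$. Conditioning on $p,\ell,\ell'$ and using Lemma 4,
$$\mathbb E\Big(\sum_{x\in J}d_x-pD\Big)^2\le\sum_x\mathbb Ed_x^2=O(\eta).$$
Markov's inequality applied to both displays gives $\Pr[\|pD\|\ge1/4]=O(\eta)$. But for a nonzero integer $D$, the variable $pD$ is uniform modulo 1. So this probability equals $\frac12\Pr[D\ne0]\ge\frac12s(Z_j)$, proving the claim.

By Corollary 1, every $\tau_j$ is $O(\eta)$ if $k\ge3$, and at most $1/2+O(\eta)$ if $k=2$. Lemma 5 now gives part (b).

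*Claim 2.* For a sufficiently large absolute constant $K$, at most one $j$ has $\tau_j>K\eta$.

For any such $j$, Corollary 1 and Lemma 4 give $\Pr_\mu[X_j<-3/4]\ge\eta$. Suppose there are two such parties $j<j'$. Under $\pi_{jj'}$ we have $\Phi=X_j+X_{j'}$, with independent summands. Thus $\Phi<-3/2$ with probability at least $\eta^2>L^{-8}$. Since $\min V=-1$, this contradicts Lemma 3(a).

It follows that $\sum_j\tau_j\le1/2+O(T\eta)$, and Lemma 5 gives part (a). ∎

A perfectly hiding *weak bit commitment* [DY15] is a private one-column scheme for two messages whose two entries differ on at least half of the keys. When $m=1$ and $T=2$, correctness forces one of the two shares to be such a commitment. Hence we get:

**Corollary 2.** *For $n\ge n_0$, some source containing $U_n$ supports a perfectly hiding weak bit commitment, while all its weak bit extractors have $\tau\le1/4+O(\delta+2^{-n/100})$.*

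## 5 On the Cost of Extracting More from Encryption

Cross tables are unavailable for encryption, since every column must be injective. The diagonal can now be nonconstant, but only at a price, which the next lemma quantifies. The idea is to tilt all ciphertexts slightly, so that the fractional part $Y$ drifts away from the integers.

**Lemma 6.** *Every sandwich satisfies $\min\{s(Z),\sqrt{s(Z)\,n/M}\}=O(\eta)$.*

*Proof.* Assume $s(Z)>0$, and let $z$ be an integer median of $Z$. One of the sets $\{Z>z\}$ and $\{Z<z\}$ has density $\alpha\in[s(Z)/2,1/2]$ in $\mathcal C$. Call it $A$, choose a disjoint set $B$ of the same size, and put $f=\mathbf 1_A-\mathbf 1_B$. Then $\lambda=-\mathbb E[fZ]$ satisfies $|\lambda|\ge\alpha$. Define $\lambda'$ in the same way from the diagonal of $W'$, using the same $f$.

Let $\theta_0=\min\{1,\sqrt{(\ln L)/(\alpha M)}\}$. For $|\theta|\le\theta_0$, let $Q$ be the distribution on columns whose entries are independent with density $1+\theta f$. We make three observations.

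First, $\mathbb E_\mu(dQ/d\mu)^2=(1+2\alpha\theta^2)^M\le L^2$. By Cauchy–Schwarz, the interval $[X'-2\eta,X+2\eta]$ misses $V$ with $Q$-probability at most $L^{-3}$.

Second, (3) and Lemma 2 give $\sum_xs(w_x-w_x')=O(\eta)$. By (3) again, the modes of these differences sum to zero. Each entry has density at most 2 under $Q$, so a union bound gives $\Pr_Q[W\ne W']=O(\eta)$.

Third, $\mathbb E_Q|Y-\mathbb E_QY|\le4\,\mathbb E_\mu|Y|=O(\eta)$, and likewise for $Y'$. To see this, choose a uniform subset $J\subseteq[M]$. Draw the entries in $J$ with density $1+\theta f$ and the others with density $1-\theta f$. The resulting column has law $\mu$. Given $J$ and the entries outside it, $Y$ is a constant plus $Y_J=\sum_{x\in J}y_x(c_x)$. Since $\mathbb E|G-\mathbb EG|\le2\,\mathbb E|G+b|$ for any random variable $G$ and constant $b$,
$$\mathbb E_J\,\mathbb E_Q|Y_J-\mathbb E_QY_J|\le2\,\mathbb E_\mu|Y|.$$
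Adding the same inequality for the complement of $J$ proves the observation.

Consequently, there is a column at which the interval meets $V$, $W=W'$, and $Y,Y'$ are within $O(\eta)$ of their $Q$-means. At this column, $[Y'-2\eta,Y+2\eta]$ contains an integer. By (4),
$$\mathbb E_QY=\mathbb E_\mu Y+\theta\lambda=\theta\lambda\pm O(\eta),$$
and similarly for $Y'$. So, for an absolute constant $K$,
$$[\theta\lambda'-K\eta,\ \theta\lambda+K\eta]\ \text{ contains an integer whenever }|\theta|\le\theta_0.$$
Nonemptiness at both $\theta$ and $-\theta$ gives $|\theta(\lambda-\lambda')|\le2K\eta$. Hence $\|\theta\lambda\|\le3K\eta<1/2$ for all $\theta\in[0,\theta_0]$. By continuity, $\theta_0|\lambda|\le3K\eta$. The lemma follows from $|\lambda|\ge\alpha\ge s(Z)/2$ and $\ln L=\Theta(n)$. ∎

**Theorem 3.** *There is an absolute constant $K_0$ with the following property. For $m\ge1$ and $n\ge\max\{n_0,100m\}$, some source on $\{0,1\}^n$ contains $U_n$, supports encryption of $m$-bit messages, and forces*
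$$\delta+2^{-n/100}=\Omega\Big(\min\Big\{\tau,\sqrt{\tau(n+k)/2^m}\Big\}\Big)$$
*for every weak $k$-extractor with error $\delta$ and rate $\tau$ such that either $k\ge3$, or $k=2$ and $\tau>1/2+K_0(\delta+2^{-n/100})$.*

*Proof.* For $g:\mathcal C\to[k]\cup\{\bot\}$ and a column $c$, let $I_g(c)\in[0,2]$ be the imbalance of $g(c_x)$ for uniform $x\in[M]$.

Sample $N=2^{n-m}\ge L^{99}$ independent uniform injective columns $c^{(1)},\dots,c^{(N)}$. The law of each is within $M^2/q\le L^{-58}$ of $\mu$. Fix a sample that estimates, to within $L^{-8}$, the $\mu$-probability of every simple event and the value $\mathbb E_\mu I_g$ for all $k\le2M$ and all $g$. Such a sample exists by Lemma 1 and Hoeffding's inequality, since there are only $\exp(O(L^{61}))$ pairs $(k,g)$.

Identify the messages with $\mathbb Z_M$, and let the key $(i,\sigma)\in[N]\times\mathbb Z_M$ encrypt $x$ as $c^{(i)}_{x+\sigma}$. The uniform distribution $O_i$ on $\{i\}\times\mathbb Z_M$ is private, and hence so is $U_n$. Rotating the coordinates preserves both $\mu$ and the class of simple events, so $U_n$ imitates $\mu$. Our source consists of all private distributions.

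We may assume $\tau\ge K\eta$ for a sufficiently large absolute constant $K$, since otherwise the bound holds. For large enough $K_0$, the hypothesis excludes the second alternative of Corollary 1. Thus $s(Z)\ge\tau/10$, and Lemma 6 gives
$$\eta=\Omega\big(\min\{\tau,\sqrt{\tau n/M}\}\big).$$
This proves the theorem when $k\le n$.

If $k\ge2M$, at least half of the outputs never occur under $O_i$. So $\delta\ge\frac12\Pr[\mathrm{Ext}(O_i)\ne\bot]$ for each $i$, and averaging gives $\delta\ge\tau/2$. It remains to treat $n<k<2M$.

*Claim.* There are a message $x^*$ and a map $g$ such that $\mathrm{Ext}(r)=g(S_1(x^*,r))$ for all but an $O(\eta)$ fraction of keys.

For every test $t$, alternative (A) of Theorem 1 holds. It gives a message $x_t$ and an integer-valued function $g_t$ such that $|\Phi-g_t(c_{x_t})|<1/2$ with $\mu$-probability $1-O(\eta)$. This event is simple, and $\mathbb E_{U_n}|\Phi-t\circ\mathrm{Ext}|\le6\eta$. Therefore
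$$\Pr_{r\leftarrow U_n}\big[t(\mathrm{Ext}(r))\ne g_t(S_1(x_t,r))\big]=O(\eta).\tag{5}$$

Suppose that $t$ and $t'$ differ by a transposition of two outputs, and that $x_t\ne x_{t'}$. Put $\beta=\tau\lfloor k/3\rfloor/k\in[\tau/5,1/3]$. The events $g_t(c_{x_t})=2$ and $g_{t'}(c_{x_{t'}})=2$ are independent under $\mu$. They and their intersection are simple. By (5), both tests therefore equal 2 on $\mathrm{Ext}(U_n)$ with probability at most $\beta^2+O(\eta)\le\beta/3+O(\eta)$.

On the other hand, at least $\lfloor k/3\rfloor-1$ outputs receive the value 2 under both tests. So this probability is at least $2\beta/3-\delta$, contradicting $\tau\ge K\eta$. Since transpositions connect all tests, all $x_t$ equal a common $x^*$.

Draw uniform keys $r,r'$ that have the same encryption of $x^*$ and are independent given that ciphertext. By (5), each test separates $\mathrm{Ext}(r)$ from $\mathrm{Ext}(r')$ with probability $O(\eta)$. A random test separates any two distinct elements of $[k]\cup\{\bot\}$ with probability at least $1/10$. Hence $\Pr[\mathrm{Ext}(r)\ne\mathrm{Ext}(r')]=O(\eta)$. Taking $g$ to be the most likely output given the ciphertext proves the claim.

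Under $O_i$, the imbalance of $g(S_1(x^*,r))$ is $I_g(c^{(i)})$. Imbalance changes by at most four times the statistical distance. Averaging over $i$, the claim and our choice of sample give
$$\mathbb E_\mu I_g=O(\eta).\tag{6}$$

Let $p_a$ be the density of $g^{-1}(a)$ in $\mathcal C$, and let $p=\sum_{a\in[k]}p_a$. By the claim and imitation, $p\ge\tau-O(\eta)\ge\tau/2$. By (6) and Jensen's inequality, $\sum_a|p_a-p/k|\le p/4$. So at least $k/2$ outputs have $p_a\ge\tau/(4k)$. Form at least $k/5$ disjoint pairs of these outputs.

For such a pair $(a,a')$, let $\Delta$ be the number of entries of $c\leftarrow\mu$ that $g$ maps to $a$, minus the number it maps to $a'$. Its variance $\omega^2$ is at least $2M\min\{p_a,p_{a'}\}\ge M\tau/(2k)$. Its fourth central moment is at most $3\omega^4+4\omega^2$. Hölder's inequality gives
$$\mathbb E|\Delta|\ge\tfrac12\,\mathbb E|\Delta-\mathbb E\Delta|\ge\frac{\omega^3}{2\sqrt{3\omega^4+4\omega^2}}\ge\tfrac16\min\{\omega,\omega^2\}.$$
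Each pair contributes at least $|\Delta|/M$ to $I_g(c)$. Thus $\mathbb E_\mu I_g=\Omega(\min\{\tau,\sqrt{\tau k/M}\})$, and (6) completes the proof. ∎

**A MATCHING UPPER BOUND.** The following is the argument of [BD07], with a random function that is allowed to abstain.

**Theorem 4.** *Let $m\le n$, $k\ge2$ and $(n+k)/2^m\le\tau\le1$. Every source on $\{0,1\}^n$ that supports encryption of $m$-bit messages has a weak $k$-extractor with rate at least $\tau$ and error $O(\sqrt{\tau(n+k)/2^m})$.*

*Proof.* Put $p=\min\{1,2\tau\}$. Independently for each ciphertext, let $g$ be uniform on $[k]$ with probability $p$, and $\bot$ otherwise. Set $\mathrm{Ext}(r)=g(S_1(1,r))$. By privacy, we may replace the message 1 with a uniform message without changing the output law. By convexity, the error is then at most the maximum of $I_g(c)$ over the $2^n$ columns of the scheme.

For a fixed column, $M\cdot I_g(c)$ is the maximum over $\epsilon\in\{\pm1\}^k$ of $\sum_x\psi_\epsilon(g(c_x))$, where $\psi_\epsilon(a)=\epsilon_a-\frac1k\sum_b\epsilon_b$ and $\psi_\epsilon(\bot)=0$. The summands are independent because the column is injective. They have mean zero, absolute value at most 2 and variance at most $p$. By Bernstein's inequality and a union bound, except with probability $2^{-2n}$, all $2^{n+k}$ sums are at most
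$$O\big(\sqrt{pM(n+k)}+n+k\big)=O\big(\sqrt{\tau M(n+k)}\big).$$
The rate lies in $[0,1]$ and has mean $p$, so it is at least $\tau$ with probability at least $\tau>2^{-2n}$. Some $g$ therefore meets both requirements. ∎

When $\tau\ge(n+k)/2^m$ and $n\ge100m$, the minimum in Theorem 3 is its second term, which is at least $n/L$. The additive $2^{-n/100}$ can then be absorbed, and Theorems 3 and 4 agree up to a constant factor.

**IMPLICATIONS FOR ORDINARY EXTRACTION.** For $\tau=1$, either Theorem 3 applies or $\eta\ge1/(2K_0)$. In both cases the additive term can again be absorbed, which gives:

**Corollary 3.** *On the source of Theorem 3, every extractor with $k\ge2$ outputs that never abstains has error $\delta=\Omega(\min\{1,\sqrt{(n+k)/2^m}\})$. In particular, if $\delta$ is below a sufficiently small absolute constant, then*
$$m\ge\log(n+k)+2\log(1/\delta)-O(1).$$

Thus both the hypothesis $m>\log n+2\log(1/\delta)$ and the output length $m-2\log(1/\delta)$ in [BD07] are optimal up to additive constants, for $n\ge\max\{n_0,100m\}$ and small $\delta$.

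## 6 Comparing Secret Sharing and Encryption

Table 1 lists the smallest error that can be guaranteed for every source supporting the given primitive. The zero entries are due to [DY15]. The others follow from Theorems 2–4.

| Primitive | Outputs | Required rate $\tau$ | Best guaranteed error |
|---|---|---|---|
| $T$-secret sharing | $k=2$ | $\tau\le\frac1{2T}$ | $0$ |
| $T$-secret sharing | $k=2$ | $\tau>\frac1{2T}$ | at least $\Omega(\tau-\frac1{2T})-2^{-n/100}$ |
| $T$-secret sharing | $k\ge3$ | any | at least $\Omega(\tau)-2^{-n/100}$ |
| Encryption | $k=2$ | $\tau\le\frac12$ | $0$ |
| Encryption | $k=2$ | $\tau\ge0.51$ | $\Theta(\min\{1,\sqrt{n/2^m}\})$ |
| Encryption | $k\ge3$ | $\tau\ge(n+k)/2^m$ | $\Theta(\sqrt{\tau(n+k)/2^m})$ |

**Table 1.** Weak extraction implied by perfect privacy, for $n\ge\max\{n_0,100m,100\log T\}$.

For encryption, longer messages allow one to go beyond the single weak bit of [DY15], with an error that decreases as $2^{-m/2}$. For secret sharing, the lower bounds do not depend on the length of the secret.
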